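\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bn}{\boldsymbol{\nu}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
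\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}

\title{Tight Rates for the Alternating Direction Method without Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rates for the residual of the alternating direction method (ADM) are usually stated in terms of the norm of an optimal Lagrange multiplier. The online analysis of Wang and Banerjee uses instead a bound $F$ on how far the objective can fall below its optimal value. In this paper, we determine what ADM guarantees under a bound of this kind. We show that the squared residual after $T$ iterations is $O(F/\sqrt{T})$, and that this rate holds for every convex problem which is primal and dual feasible. The objective error of the $T$-th iterate is $O(FT^{1/4})$, a bound that grows with $T$. Both bounds are attained, up to absolute constants, by linear programs on which ADM is started at the solution. The exponents cannot be improved even if the constants may depend on the problem: for every $\epsilon>0$, we construct one problem of dimension $O(1/\epsilon)$, with an optimal solution and no duality gap, on which the squared constraint violation exceeds $T^{-1/2-\epsilon}$ and the objective error exceeds $T^{1/4-\epsilon}$, each infinitely often. Finally, we show that the optimal rate of the squared residual among proximal span methods is $\Theta(F/T)$.
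\end{abstract}

\section{Introduction}

The alternating direction method (ADM or ADMM) is a standard tool for large problems in statistics, signal processing and distributed computation~\cite{boyd,eb}. It applies to problems of the form
\begin{equation}\label{eq:pm}
\min_{\x,\z}\ f(\x)+g(\z)\quad\text{s.t.}\quad \bA\x+\bB\z=\bc~,
\end{equation}
where $f$ and $g$ are convex and may be non-smooth or take the value $+\infty$. Progress is monitored through the residual of the optimality conditions,
\[
R(T,T)=\|\bA\x_T+\bB\z_T-\bc\|^2+\|\bB\z_T-\bB\z_{T-1}\|^2~.
\]

Wang and Banerjee~\cite{wb} bound this residual in two ways. In the batch setting, with penalty $\rho$ and zero initialization, they prove $R(T,T)\le(\|\bB\z^*\|^2+\|\y^*\|^2/\rho^2)/T$, where $\y^*$ is an optimal multiplier~\cite[Theorem~2]{wb}. In the online setting, they do without $\y^*$ and assume that the objective never falls more than $F$ below its value at the comparator~\cite[Assumption~3(e)]{wb}. The constant $F$ is often known in advance: if $f$ and $g$ are nonnegative, the value of any feasible point will do. In contrast, $\y^*$ can be arbitrarily large, and it may not exist. For a fixed loss, however, their online argument gives only
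\begin{equation}\label{eq:old}
R(T,T)\le \frac{\|\bB\z^*\|^2}{T}+\frac{2F}{\rho}~,
\end{equation}
which does not tend to zero. Their $O(1/T)$ bound for the objective at the averaged iterate~\cite[Theorem~1]{wb} involves no multiplier at all. It is therefore natural to ask how far~\eqref{eq:old} can be improved, and whether the $O(1/T)$ rate survives when $F$ takes the place of $\|\y^*\|$.

When a multiplier exists, ADM is well understood. The $O(1/T)$ residual rate was also proved in~\cite{hy}. Davis and Yin~\cite{dy} obtained $o(1/T)$ for the residual and $o(1/\sqrt T)$ for the objective, with essentially matching examples. Gu and Yang~\cite{gy} found the exact constant for the underlying proximal point method, and a lower bound for the averaged iterate was recently given in~\cite{csyzz}.

Less is known without a multiplier. Ryu, Liu and Yin~\cite{rly} show that the residual tends to zero under primal and dual feasibility. Under strong duality, they show that the mean and the lower limit of the objective values are optimal. They give no rates. Kohlenbach~\cite{koh} derives rates for strongly nonexpansive maps without fixed points from bounds on approximate fixed points, but we know of no sharp rate for ADM obtained in this way. Two results suggest that $O(1/T)$ might survive: it holds without a multiplier for ADM on strongly convex inverse problems~\cite{jjlw}, and for the augmented Lagrangian method, which minimizes over $\x$ and $\z$ jointly, on feasible convex problems~\cite{act}.

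We show that it does not survive for ADM in general, and we find the rates that replace it. Table~\ref{tbl:main} compares the two settings.

\begin{table}[ht]
\centering
\begin{tabular}{|l||c||c|}
\hline
Quantity after $T$ iterations & $\|\y^*\|$ bounded & $F$ bounded (this paper)\\
\hline
Residual of ADM & $O(1/T)$ \cite{hy,wb} & $\Theta(1/\sqrt T)$\\
\hline
Objective error of ADM & $O(1/\sqrt T)$ \cite{dy} & $\Theta(T^{1/4})$\\
\hline
Residual of the best span method & $O(1/T^2)$ \cite{kim,lieder} & $\Theta(1/T)$\\
\hline
\end{tabular}
\caption{Worst-case rates for a fixed penalty and a bounded distance to a primal solution. Residuals are squared norms, and the first two rows refer to the last iterate.}
\label{tbl:main}
\end{table}

Our contributions are the following:
\begin{itemize}
\item We improve the term $2F/\rho$ in~\eqref{eq:old} to $O(F/(\rho\sqrt T))$. The result needs neither a primal solution, nor a multiplier, nor strong duality. It implies that the objective error is $O(FT^{1/4})$.
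\item We give explicit linear programs which attain both bounds for every $F$ and $\rho$.
\item We show that both exponents are also optimal asymptotically, along the run of ADM on a fixed finite-dimensional problem with a primal solution and strong duality.
\item We show that anchoring reduces the residual to $O(F/(\rho T))$, and that no span method does better.
\end{itemize}

Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:lp} presents the linear programs, and Section~\ref{sec:fixed} constructs the fixed problem. Section~\ref{sec:disc} discusses other methods and the online bound, and Section~\ref{sec:concl} concludes. One computation is deferred to the appendix.

\section{Analysis for ADM without Multipliers}\label{sec:upper}

All norms are Euclidean. Given $\rho>0$ and $(\z_0,\y_0)$, ADM performs the updates
\begin{align}
\x_{t+1}&\in\argmin_{\x}\Big\{f(\x)+\ip{\y_t}{\bA\x}+\frac{\rho}{2}\|\bA\x+\bB\z_t-\bc\|^2\Big\}~,\label{eq:x}\\
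\z_{t+1}&\in\argmin_{\z}\Big\{g(\z)+\ip{\y_t}{\bB\z}+\frac{\rho}{2}\|\bA\x_{t+1}+\bB\z-\bc\|^2\Big\}~,\label{eq:z}\\
\y_{t+1}&=\y_t+\rho(\bA\x_{t+1}+\bB\z_{t+1}-\bc)~.\label{eq:y}
\end{align}
Let $d(\y)=\inf_{\x,\z}\{f(\x)+g(\z)+\ip{\y}{\bA\x+\bB\z-\bc}\}$ be the dual function. We use the following assumption throughout this section.

\begin{asm}\label{asm:main}
\quad

(a) $f$ and $g$ are closed, proper and convex, and the minima in~\eqref{eq:x} and~\eqref{eq:z} are attained.

(b) $(\x^*,\z^*)$ is a feasible point of~\eqref{eq:pm} with finite objective value, and $\bar\y$ satisfies $d(\bar\y)>-\infty$.

(c) $F=f(\x^*)+g(\z^*)-d(\bar\y)$ and $D^2=\|\bB\z_0-\bB\z^*\|^2+\|\y_0-\bar\y\|^2/\rho^2$.
\end{asm}

Neither point in (b) has to be optimal. The main case is $\bar\y=\zero$, where $F=f(\x^*)+g(\z^*)-\inf f-\inf g$. We write
\[
\ba_t=\bA(\x_t-\x^*)~,\quad \bb_t=-\bB(\z_t-\z^*)~,\quad \bu_t=(\y_t-\bar\y)/\rho~,\quad \w_t=\bu_t+\bb_t~,
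\]
and $E_t=\|\bu_t\|^2+\|\bb_t\|^2$. By~\eqref{eq:y},
\[
\br_t:=\bA\x_{t+1}+\bB\z_t-\bc=\ba_{t+1}-\bb_t=\w_{t+1}-\w_t~.
\]
As in~\cite{wb}, we put $R(t+1,t)=\|\br_t\|^2$.

\subsection{Convergence Rate for the Residual}

Let $\tilde f(\x)=f(\x)-f(\x^*)+\ip{\bar\y}{\bA(\x-\x^*)}$ and $\tilde g(\z)=g(\z)-g(\z^*)+\ip{\bar\y}{\bB(\z-\z^*)}$, so that $\tilde f+\tilde g\ge -F$. The optimality conditions of~\eqref{eq:x} and~\eqref{eq:z} are
\begin{equation}\label{eq:sg}
-\rho\bA^{\top}(\bu_t+\br_t)\in\partial\tilde f(\x_{t+1})~,\qquad -\rho\bB^{\top}\bu_{t+1}\in\partial\tilde g(\z_{t+1})~.
\end{equation}
We begin with two known facts and include their short proofs. The first is a form of~\cite[Lemma~2]{wb}.

\begin{lem}\label{lem:energy}
For all $t\ge0$, $E_t\le D^2+2Ft/\rho$.
\end{lem}
\begin{proof}
Let $\Delta\bu=\bu_{t+1}-\bu_t$ and $\Delta\bb=\bb_{t+1}-\bb_t$. Then $\br_t=\Delta\bu+\Delta\bb$ and $\ba_{t+1}=\bb_{t+1}+\Delta\bu$. Since $\tilde f(\x^*)=\tilde g(\z^*)=0$, \eqref{eq:sg} gives
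\begin{align}
\tilde f(\x_{t+1})+\tilde g(\z_{t+1})
&\le-\rho\ip{\bu_{t+1}+\Delta\bb}{\bb_{t+1}+\Delta\bu}+\rho\ip{\bu_{t+1}}{\bb_{t+1}}\nonumber\\
&=-\rho\big(\ip{\bu_{t+1}}{\Delta\bu}+\ip{\bb_{t+1}}{\Delta\bb}+\ip{\Delta\bu}{\Delta\bb}\big)\label{eq:obj}\\
&=\frac{\rho}{2}\big(E_t-E_{t+1}-\|\br_t\|^2\big)~.\nonumber
\end{align}
The left side is at least $-F$, and $E_0=D^2$.
\end{proof}

The second is the firm nonexpansiveness of the Douglas--Rachford map~\cite{lm,eb}.

\begin{lem}\label{lem:firm}
For all $s,t\ge1$, $\|\w_{t+1}-\w_{s+1}\|^2+\|\br_t-\br_s\|^2\le\|\w_t-\w_s\|^2$.
\end{lem}
\begin{proof}
Let $\Delta$ now denote the difference between the indices $t$ and $s$. By~\eqref{eq:sg} and the monotonicity of subdifferentials,
\begin{equation}\label{eq:mono}
\ip{\Delta\bu}{\Delta\bb}\ge0~,\qquad \ip{\Delta\bu+\Delta\br}{\Delta\bb+\Delta\br}\le0~.
\end{equation}
Subtracting gives $\ip{\Delta\br}{\Delta\w}+\|\Delta\br\|^2\le0$, which is equivalent to the claim.
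\end{proof}

Taking $s=t+1$ in Lemma~\ref{lem:firm}, we obtain
\begin{equation}\label{eq:turn}
\|\br_{t+1}-\br_t\|^2\le\|\br_t\|^2-\|\br_{t+1}\|^2\qquad(t\ge1)~.
\end{equation}
Lemma~\ref{lem:firm} also gives $\|\w_{t+h}-\w_t\|^2\le\|\w_{1+h}-\w_1\|^2\le4(E_{1+h}+E_1)$. By Lemma~\ref{lem:energy}, with $U=8D^2$ and $V=24F/\rho$,
\begin{equation}\label{eq:travel}
\|\br_t+\dots+\br_{t+h-1}\|^2\le U+Vh\qquad(t,h\ge1)~.
\end{equation}
By~\eqref{eq:travel}, a large residual must keep changing direction. By~\eqref{eq:turn}, each change of direction reduces it. This reasoning underlies the asymptotic theorem of Baillon, Bruck and Reich~\cite{bbr}. The next lemma extracts from it the rate that will turn out to be sharp.

\begin{lem}\label{lem:seq}
Any sequence satisfying~\eqref{eq:turn} and~\eqref{eq:travel} has $\|\br_T\|^2\le 288\,U/T+40\,V/\sqrt T$ for all $T\ge1$.
\end{lem}
\begin{proof}
Let $R_t=\|\br_t\|^2$, which is non-increasing. By~\eqref{eq:turn} and the Cauchy--Schwarz inequality, $\|\br_{t+j}-\br_t\|^2\le h(R_t-R_{t+h})$ for $0\le j\le h$. Comparing $\br_t$ with the mean of $\br_t,\dots,\br_{t+h-1}$ and using~\eqref{eq:travel}, we get
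\begin{equation}\label{eq:window}
R_t\le\frac{2(U+Vh)}{h^2}+2h(R_t-R_{t+h})~.
\end{equation}
For $\epsilon>0$, the set $I(\epsilon)=\{t\ge1:\epsilon\le R_t<2\epsilon\}$ is an interval. Suppose it is nonempty. Then $\epsilon\le U+V$ by~\eqref{eq:travel}, so $H=\sqrt{8U/\epsilon}+8V/\epsilon$ is at least $2$, and $h=\lceil H\rceil\le3H/2$. For this $h$, the first term on the right of~\eqref{eq:window} is at most $\epsilon/2$. Hence $R_t-R_{t+h}\ge\epsilon/(4h)$ for every $t\in I(\epsilon)$.

If $I(\epsilon)$ contained both $t$ and $t+4h^2$, the residual would drop by at least $\epsilon$ between them, which is impossible. Therefore
\[
|I(\epsilon)|\le4h^2\le9H^2\le\frac{144\,U}{\epsilon}+\frac{1152\,V^2}{\epsilon^2}~.
\]
If $R_T>0$, the sets $I(2^iR_T)$, $i\ge0$, cover $\{1,\dots,T\}$. Summing gives $T\le288\,U/R_T+1536\,V^2/R_T^2$, and solving for $R_T$ proves the claim.
\end{proof}

\begin{thm}\label{thm:res}
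Let Assumption~\ref{asm:main} hold. There is an absolute constant $C$ such that, for all $T\ge2$,
\[
R(T,T)\le R(T,T-1)\le C\left(\frac{D^2}{T}+\frac{F}{\rho\sqrt T}\right)~.
\]
\end{thm}
\begin{proof}
We have $R(T,T)=\|\bu_T-\bu_{T-1}\|^2+\|\bb_T-\bb_{T-1}\|^2$, which is at most $\|\br_{T-1}\|^2$ by the first inequality in~\eqref{eq:mono}. Now apply Lemma~\ref{lem:seq} at the index $T-1\ge T/2$.
\end{proof}

If $(\x^*,\z^*,\bar\y)$ is a KKT point, then $F=0$ and Theorem~\ref{thm:res} recovers the known $O(1/T)$ rate. The proof uses $\tilde f+\tilde g\ge-F$ only at the iterates, so for $\bar\y=\zero$ it also applies under Assumption~3(e) of~\cite{wb}.

\subsection{Growth Rate for the Objective}

Let $\bar\y=\zero$. The objective error is then at least $-F$, and the following theorem bounds it from above.

\begin{thm}\label{thm:obj}
Let Assumption~\ref{asm:main} hold with $\bar\y=\zero$. There is an absolute constant $C'$ such that, for all $T\ge2$,
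\[
f(\x_T)+g(\z_T)-f(\x^*)-g(\z^*)\le C'\left(\frac{\rho D^2}{\sqrt T}+D\sqrt{\rho F}+FT^{1/4}\right)~.
\]
\end{thm}
\begin{proof}
Take $t=T-1$ in~\eqref{eq:obj}. The term $\ip{\Delta\bu}{\Delta\bb}$ is nonnegative by~\eqref{eq:mono}, so the error is at most $\rho\sqrt{E_T\,R(T,T)}$. By Lemma~\ref{lem:energy} and Theorem~\ref{thm:res}, this is at most
\[
\rho\sqrt C\,\big(D+\sqrt{2FT/\rho}\big)\big(DT^{-1/2}+\sqrt{F/\rho}\;T^{-1/4}\big)~.
\]
Expanding the product proves the claim.
\end{proof}

\section{Lower Bounds for ADM on Linear Programs}\label{sec:lp}

In all our examples the constraint is $\x=\z$, and $\x^*=\z^*=\z_0=\y_0=\bar\y=\zero$. Thus $D=0$. It suffices to consider $\rho=1$ and one positive value of $F$. Indeed, replace $f$ and $g$ by $\lambda f(\sqrt{\rho/\lambda}\;\cdot)$ and $\lambda g(\sqrt{\rho/\lambda}\;\cdot)$, and use the penalty $\rho$. This multiplies the primal iterates by $\sqrt{\lambda/\rho}$, the residuals by $\lambda/\rho$, and both $F$ and the objective values by $\lambda$.

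For $\rho=1$, with $\prox_f(\w)=\argmin_{\x}\{f(\x)+\frac12\|\x-\w\|^2\}$, ADM reads
\begin{equation}\label{eq:cons}
\x_{t+1}=\prox_f(\z_t-\y_t)~,\quad \z_{t+1}=\prox_g(\x_{t+1}+\y_t)~,\quad \y_{t+1}=\y_t+\x_{t+1}-\z_{t+1}~.
\end{equation}
We write $x(i)$ for the $i$-th coordinate of $\x$, and $\iota_{\cX}$ for the indicator function of a set $\cX$.

\subsection{Lower Bound for the Residual}

We use a consensus problem on a path, in the spirit of Nesterov's chain~\cite{nest}. On the coordinates $0,\dots,2n$, let
\begin{align}
\cX&=\{\x: x(0)\le1,\ x(2i-1)=x(2i)\text{ for }1\le i\le n\}~,& f(\x)&=-x(0)+\iota_{\cX}(\x)~,\label{eq:chainf}\\
\cZ&=\{\z: z(2n)=0,\ z(2i)=z(2i+1)\text{ for }0\le i<n\}~,& g(\z)&=\iota_{\cZ}(\z)~.\label{eq:chaing}
\end{align}
The origin is the only feasible point, and $F=1$.

Let $P_t(i)=2^{-t}\binom ti$ and $G_t(i)=\sum_{j>i}P_t(j)$. Then $2G_{t+1}(i)=G_t(i-1)+G_t(i)$ and $G_{t+1}(i)-G_t(i)=P_t(i)/2$. By Wallis' inequality,
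\[
\beta_t:=\sum_iP_t(i)^2=4^{-t}\binom{2t}{t}\ge\frac{1}{\sqrt{\pi(t+1)}}~.
\]
The next lemma shows that ADM acts on this problem as an averaged shift. That iteration and its binomial weights are familiar from the study of fixed point iterations in normed spaces~\cite{csv}.

\begin{lem}\label{lem:chain}
For $0\le t\le n$ and all coordinates in the range $0,\dots,2n$,
\[
z_t(2i)=z_t(2i+1)=y_t(2i)=-y_t(2i+1)=G_t(i)~,\qquad x_{t+1}(2i-1)=x_{t+1}(2i)=G_t(i-1)~.
\]
\end{lem}
\begin{proof}
The first formula holds for $t=0$. If it holds for $t$, then $\z_t-\y_t$ equals $0$ at $2i$ and $2G_t(i)$ at $2i+1$. The map $\prox_f$ replaces the entry $\xi$ in coordinate $0$ by $\min\{1,\xi+1\}$, and it averages each pair $(2i-1,2i)$. This gives the formula for $\x_{t+1}$.

Next, $\x_{t+1}+\y_t$ equals $2G_{t+1}(i)$ at $2i$ and $0$ at $2i+1$. If $t+1\le n$, its last coordinate vanishes. Averaging each pair $(2i,2i+1)$ gives $\z_{t+1}$, and the remainder is $\y_{t+1}$.
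\end{proof}

\begin{thm}\label{thm:lpres}
For all $F,\rho>0$ and $n\ge1$, there is a linear program satisfying Assumption~\ref{asm:main} with $D=0$ on which, for all $1\le T\le n$,
\[
R(T,T)=2\|\x_T-\z_T\|^2=\frac F\rho\,\beta_{T-1}\ge\frac{F}{\rho\sqrt{\pi T}}~.
\]
\end{thm}
\begin{proof}
Take~\eqref{eq:chainf}--\eqref{eq:chaing} and $\rho=1$. By Lemma~\ref{lem:chain}, both $\z_T-\z_{T-1}$ and $\x_T-\z_T=\y_T-\y_{T-1}$ have entries of magnitude $P_{T-1}(i)/2$ at $2i$ and $2i+1$. Each therefore has squared norm $\beta_{T-1}/2$. Rescaling completes the proof.
\end{proof}

This program has a multiplier, namely $y^*(i)=(-1)^i$. Since $\|\y^*\|^2=2n+1$, the bound in terms of $\|\y^*\|$ exceeds the initial residual for all $T\le n$.

\subsection{Lower Bound for the Objective}

The proof of Theorem~\ref{thm:obj} multiplies a dual variable of size $\sqrt T$ by a step of size $T^{-1/4}$. To attain the product, we add one coordinate in which the dual variable grows to about $\sqrt T$. We also add one inequality which, at iteration $T$ and not before, deflects the step of the chain into that coordinate.

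\begin{thm}\label{thm:lpobj}
For all $F,\rho>0$ and $T\ge14$, there are polyhedral $f$ and $g$ satisfying Assumption~\ref{asm:main} with $\bar\y=\zero$ and $D=0$, such that $(\x^*,\z^*)$ is the unique solution and
\[
f(\x_T)+g(\z_T)-f(\x^*)-g(\z^*)\ge\frac F8\big((T-1)^{1/4}-6\big)~.
\]
\end{thm}
\begin{proof}
Let $f,g$ be the chain with $n=T$, and let $\x_t$ be its iterates for $\rho=1$. Put $m=T-1$, $Y=\sqrt m$, $\delta=\|\x_{m+1}-\x_m\|$ and $\bn=(\x_{m+1}-\x_m)/\delta$. By Lemma~\ref{lem:chain}, every coordinate of $\x_t$ is nonnegative and non-decreasing in $t$. Moreover,
\[
\delta^2=\frac{\beta_{m-1}}2\ge\frac1{2\sqrt{\pi m}}\ge\frac1{Y^2}~,
\]
since $m\ge13$. Add a coordinate $v$, and define
\begin{gather*}
W=\{(\x,v):\ip{\bn}{\x-\x_m}+v\le1/Y\}~,\\
f^{\sharp}(\x,v)=f(\x)+\max\{-1,-Yv\}+\iota_W(\x,v)~,\qquad g^\sharp(\z,v)=g(\z)+\iota_{\{0\}}(v)~.
\end{gather*}
The origin lies in $W$. It is the only feasible point, and its value is $0$. Since $\min f^\sharp=f^\sharp(\x_1,1/Y)=-2$, we have $F=2$.

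Ignore $W$ for the moment, so that the updates separate. Let $1\le t\le m$, and suppose that the dual variable of the new coordinate equals $(t-1)/Y$ before step $t$. This step minimizes $\max\{-1,-Yv\}+(t-1)v/Y+v^2/2$. The minimizer is the kink $v=1/Y$, because $0\le t/Y\le Y$, and the dual variable becomes $t/Y$. The points $(\x_t,1/Y)$ lie in $W$, since $\bn\ge0$ and $\x_t\le\x_m$. Hence they are the first $m$ iterates for $f^\sharp,g^\sharp$.

Before step $m+1$, the new dual variable equals $Y$. Up to a constant, this step minimizes
\[
\tfrac12\|\x-\x_{m+1}\|^2+\tfrac12v^2+\max\{Yv-1,0\}\quad\text{over}\quad\x\in\cX,\ (\x,v)\in W~.
\]
The projection of $(\x_{m+1},0)$ onto $W$ is $(\x_{m+1}-\lambda\bn,-\lambda)$, where $\lambda=(\delta-1/Y)/2\in[0,\delta]$. Its first block lies on the segment from $\x_m$ to $\x_{m+1}$, hence in $\cX$, and the last term above vanishes at this point. It is therefore the minimizer. Its objective value is
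\[
-1+Y\lambda=\frac{Y\delta-3}{2}\ge\frac{m^{1/4}-6}{4}~,
\]
where we used $(4\pi)^{1/4}<2$. Rescaling completes the proof.
\end{proof}

\section{Lower Bounds for ADM on a Fixed Problem}\label{sec:fixed}

The linear programs above depend on the horizon, and ADM eventually solves each of them. They leave open the possibility that every fixed finite-dimensional problem obeys better asymptotic rates. The following theorem rules this out.

\begin{thm}\label{thm:fixed}
Let $0<\epsilon<1/4$ and $k=\lceil2/\epsilon\rceil$. There are a closed proper convex function $f\ge-1$ on $\R^{4k+5}$ and the indicator function $g$ of a subspace with the following properties.

(a) The origin minimizes $f(\x)+g(\z)$ subject to $\x=\z$, and the primal and dual optimal values are both $0$.

(b) For ADM with $\rho=1$ and $\z_0=\y_0=\zero$, each of the inequalities
\begin{equation}\label{eq:bad}
f(\x_t)+g(\z_t)>t^{1/4-\epsilon}~,\qquad \|\x_t-\z_t\|^2>t^{-1/2-\epsilon}
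\end{equation}
holds for infinitely many $t$.
\end{thm}

We first describe one long excursion which ends in a large error. We then place infinitely many excursions in the same space, each of which leaves the earlier ones almost unchanged.

\subsection{A Single Excursion}

Write $\x=(\p,\bv)\in\R^{2k+2}\times\R^{2k+3}$, and let $g$ be the indicator function of $\{\bv=\zero\}$. In each block, the coordinates are numbered from $0$, the vector $\be_0$ is the first unit vector, and a prime denotes a vector with coordinate $0$ removed. The iterates~\eqref{eq:cons} have the form $\x_t=(\p_t,\bv_t)$, $\z_t=(\p_t,\zero)$ and $\y_t=(\zero,\q_t)$, where $\q_t=\q_{t-1}+\bv_t$.

Let $S_f$ be the map that takes $(\p_{t-1},\q_{t-1})$ to $(\p_t,\q_t)$. The optimality condition of $\prox_f$ says that
\begin{equation}\label{eq:S}
S_f(\p-\bs,\q-\bv)=(\p,\q)\quad\Longleftrightarrow\quad-(\bs,\q)\in\partial f(\p,\bv)~.
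\end{equation}
Since $\partial f$ is monotone, $S_f$ is nonexpansive.

A \emph{path} for $f$ is a sequence $(\hat\p_t,\hat\bv_t,\hat\bs_t,\hat\q_t)$, $1\le t\le n$, with $-(\hat\bs_t,\hat\q_t)\in\partial f(\hat\p_t,\hat\bv_t)$. With $\hat\p_0=\zero$ and $\hat\q_0=\zero$, its \emph{defect} is
\[
\sum_{t=1}^n\big\|(\hat\p_t-\hat\p_{t-1}-\hat\bs_t,\ \hat\q_t-\hat\q_{t-1}-\hat\bv_t)\big\|~.
\]
By~\eqref{eq:S}, nonexpansiveness and induction, the iterates of ADM satisfy
\begin{equation}\label{eq:shadow}
\|(\p_t,\q_t)-(\hat\p_t,\hat\q_t)\|\le\text{defect}\qquad(1\le t\le n)~.
\end{equation}
The \emph{tangent planes} of the path are the affine minorants
\[
\ell_t(\p,\bv)=f(\hat\p_t,\hat\bv_t)-\ip{\hat\bs_t}{\p-\hat\p_t}-\ip{\hat\q_t}{\bv-\hat\bv_t}~.
\]

In the next lemma, $k$ and $\gamma$ are fixed, and asymptotic notation refers to $N\to\infty$.

\begin{lem}\label{lem:exc}
Let $k\ge6$ and $0<\gamma<1$. For every sufficiently large odd $N$, there are a closed convex function $\hat f$ with $\hat f(\zero)=0$, a path for $\hat f$ of length $n=N^{4k+6}$, and an index $\tau$, such that:

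(a) For $1\le t\le n$, we have $\hat f(\hat\p_t,\hat\bv_t)\ge-\gamma$, $\|\hat\bs_t\|\le\gamma$, $\|\hat\bv_t\|\le\gamma$, $\hat\sigma_t(0)>0$ and $\hat v_t(0)>0$.

(b) For $1\le t\le n$, we have $\|\hat\p_t'\|\le\gamma\,\hat p_t(0)$ and $\|\hat\q_t'\|\le\gamma\,\hat q_t(0)$.

(c) The defect is $O(N^{k-4})$.

(d) If a sequence $(\p_t,\q_t)$ stays within $O(N^{k-4})$ of $(\hat\p_t,\hat\q_t)$ for $1\le t\le n$, and $\bv_t=\q_t-\q_{t-1}$, then there are $t_1,t_2\in[n/2,n]$ with
\[
\ell_\tau(\p_{t_1},\bv_{t_1})=\Omega(N^{k-5})~,\qquad\|\bv_{t_2}\|=\Omega(N^{-k-4})~.
\]
\end{lem}

The proof is in Appendix~\ref{app:exc}. It follows the mechanism of Theorem~\ref{thm:lpobj}, with the long chain replaced by $2k+1$ oscillators whose phases first align at time $n$.

\subsection{Combining the Excursions}

We keep only the tangent planes of each path, as in convex interpolation~\cite{thg}. Call an affine function a \emph{floor} of depth $\eta$ if it has the form $-\eta-Mv(0)$ with $\eta>0$ and $M\ge0$. Call an affine function $\ell$ a \emph{slope} if $\ell(\zero)\le0$ and its coefficient of $p(0)$, denoted by $-\lambda_\ell$, is negative.

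Let $\cF$ be the class of functions which equal $+\infty$ on $\{v(0)<0\}$ and, on $\{v(0)\ge0\}$, are the maximum of finitely many floors and slopes, one of which is the constant $-1$. For $0<\zeta<1$, let
\[
U_\zeta=\{(\p,\bv): v(0)\ge\zeta,\ \|(\p,\bv)\|\le1/\zeta\}~.
\]
The first of the following two lemmas adds an excursion without changing the function on $U_\zeta$. The second shows that such changes have little effect on any given iterate when $\zeta$ is small.

\begin{lem}\label{lem:add}
Let $f\in\cF$, $0<\zeta<1$ and $K\ge1$. There is $f^+\in\cF$, with $f^+\ge f$ everywhere and $f^+=f$ on $U_\zeta$, which has a floor of depth at most $1/K$, and for which each inequality in~\eqref{eq:bad} holds at some $t\ge K$.
\end{lem}
\begin{proof}
Choose three constants in the following order.
\begin{itemize}
\item Let $\eta\in(0,1/K]$ be at most the depth of every floor of $f$.
\item Let $M\ge1$ satisfy $M\zeta\ge1+1/\zeta$, and $\lambda_\ell M\ge1+\|\nabla\ell\|$ for every slope $\ell$ of $f$.
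\item Let $\gamma>0$ satisfy $\gamma\le\zeta^2$, $\gamma\le\eta/(3M)$, and $\gamma\|\nabla\ell\|\le\lambda_\ell$ for every slope $\ell$ of $f$.
\end{itemize}
Take the path of Lemma~\ref{lem:exc} for a large $N$, with tangent planes $\ell_t$, and define
\[
\ell_t^+(\p,\bv)=\ell_t(\p-M\be_0,\bv)-Mv(0)-M\gamma~,\qquad
f^+=\max\{f,\ -\eta-Mv(0),\ \ell_1^+,\dots,\ell_n^+\}~.
\]
Since $\ell_t(\zero)\le\hat f(\zero)=0$, we have $\ell_t^+(\zero)\le M\hat\sigma_t(0)-M\gamma\le0$. The coefficient of $p(0)$ in $\ell_t^+$ is $-\hat\sigma_t(0)<0$. Hence $\ell_t^+$ is a slope, and $f^+\in\cF$.

On $U_\zeta$, property (b) gives $\ip{\hat\q_t}{\bv}\ge\hat q_t(0)(\zeta-\gamma/\zeta)\ge0$. Thus $\ell_t^+\le1/\zeta-M\zeta\le-1$ there. The new floor is also at most $-1$ there, so $f^+=f$ on $U_\zeta$.

We next show that $\ell_t^+$ is active at the point $(\hat\p_t+M\be_0,\hat\bv_t)$, which lies in $\{v(0)\ge0\}$. Among $\ell_1^+,\dots,\ell_n^+$ it is the largest at this point, because $\ell_t$ is tangent to $\hat f$ at $(\hat\p_t,\hat\bv_t)$. By (a), its value is at least $-\gamma-2M\gamma\ge-\eta$. Every floor is at most $-\eta$ at this point. By (a) and (b), every slope $\ell$ of $f$ is at most
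\[
-\lambda_\ell(\hat p_t(0)+M)+\|\nabla\ell\|(\gamma\hat p_t(0)+\gamma)\le-\lambda_\ell M+\|\nabla\ell\|\le-1\le-\eta~.
\]
It follows that $(\hat\p_t+M\be_0,\hat\bv_t,\hat\bs_t,\hat\q_t+M\be_0)$ is a path for $f^+$. The shift changes only the first term of the defect, by at most $2M$.

Let $(\p_t,\bv_t,\q_t)$ be the iterates of ADM for $f^+$. By (c) and~\eqref{eq:shadow}, property (d) applies to the sequence $(\p_t-M\be_0,\q_t-M\be_0)$. Moreover, Theorem~\ref{thm:res} with $D=0$ and $F\le1$ gives $\|\bv_{t_1}\|=O(1)$. Therefore
\[
f^+(\x_{t_1})\ge\ell_\tau^+(\x_{t_1})=\Omega\big(n^{\frac{k-5}{4k+6}}\big)~,\qquad
\|\x_{t_2}-\z_{t_2}\|^2=\|\bv_{t_2}\|^2=\Omega\big(n^{-\frac{2k+8}{4k+6}}\big)~,
\]
with $t_1,t_2\in[n/2,n]$. Since $\frac{k-5}{4k+6}>\frac14-\frac2k$ and $\frac{2k+8}{4k+6}<\frac12+\frac2k$, it suffices to take $N$ large.
\end{proof}

\begin{lem}\label{lem:keep}
Let $f\in\cF$, and suppose that one of the inequalities~\eqref{eq:bad} holds for $f$ at time $t$. If $\zeta$ is small enough, the same inequality holds at time $t$ for every closed convex $f_\zeta\ge f$ which equals $f$ on $U_\zeta$.
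\end{lem}
\begin{proof}
Fix a point $\w$. Let $\Psi=f+\frac12\|\cdot-\w\|^2$, $\x=\prox_f(\w)$ and $\x^\zeta=\prox_{f_\zeta}(\w)$. For small $\zeta$, the point $\tilde\x=\x+(\zero,\zeta\be_0)$ lies in $U_\zeta$. By the strong convexity of $\Psi$, the inequality $f\le f_\zeta$, and the minimality of $\x^\zeta$,
\[
\tfrac12\|\x^\zeta-\x\|^2\le\Psi(\x^\zeta)-\Psi(\x)\le\Psi(\tilde\x)-\Psi(\x)~.
\]
The right side does not depend on $f_\zeta$. It tends to $0$ with $\zeta$, because $f$ is continuous on its domain. Hence $S_{f_\zeta}\to S_f$ pointwise, uniformly in the choice of $f_\zeta$. These maps are nonexpansive, so by induction the $t$-th iterate for $f_\zeta$ converges to the $t$-th iterate for $f$. Both inequalities are strict, $f_\zeta\ge f$, and $f$ is continuous on its domain, so the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $f_0=-1+\iota_{\{v(0)\ge0\}}$ and $\zeta_0=1/2$. For $i\ge1$, apply Lemma~\ref{lem:add} to $f_{i-1}$, $\zeta_{i-1}$ and $K=i$ to obtain $f_i$. Then choose $\zeta_i\le\zeta_{i-1}$ so that Lemma~\ref{lem:keep} applies to the two inequalities just obtained.

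The function $f=\sup_if_i$ is closed and convex, with $f\ge-1$ and $f(\zero)\le0$. The sets $U_{\zeta_i}$ increase with $i$, so $f=f_i$ on $U_{\zeta_i}$. Hence, for every $i$, each inequality in~\eqref{eq:bad} holds for $f$ at some $t\ge i$. This proves (b).

For every $i\ge1$, there is $M_i$ with $f\ge-1/i-M_iv(0)$. Thus the dual function is at least $-1/i$ at $(\zero,M_i\be_0)$. Weak duality and $f(\zero)\le0$ now give (a).
\end{proof}

\section{Further Discussions}\label{sec:disc}

We now ask how much of the slowdown is caused by ADM itself, and then return to the online bound of~\cite{wb}.

\subsection{The Optimal Rate for Span Methods}

Let the constraint be $\x=\z$, and let $\z_0=\y_0=\bar\y=\zero$, so that $D=\|\z^*\|$. A \emph{span method} with budget $T$ evaluates each of $\prox_{\gamma f}$ and $\prox_{\gamma g}$ at most $T$ times. It may choose a new step size $\gamma>0$ for each call, and each query lies in the linear span of the earlier answers. It returns vectors $\x$, $\z$, $f'\in\partial f(\x)$ and $g'\in\partial g(\z)$ in the span of all answers. Its residual is
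\[
\cR=\|\x-\z\|^2+\|f'+g'\|^2/\rho^2~.
\]
ADM with the subgradients in~\eqref{eq:sg} is a span method, and it has $\cR=R(T,T)$. The class also includes relaxation, momentum, restarts and varying penalties.

For the upper bound, we use Halpern's iteration~\cite{halpern} on the Peaceman--Rachford map. Its rate in the presence of a fixed point is due to~\cite{kim,lieder}, and the potential function below is taken from~\cite{diak}.

\begin{thm}\label{thm:span}
(a) For all $F,\rho>0$ and $T\ge1$, there is a linear program with $D=0$ on which every span method with budget $T$ has $\cR\ge F/(2\rho T)$.

(b) For every $T\ge1$, there is a span method with budget $T+1$ which has $\cR\le8D^2/T^2+8F/(\rho T)$ under Assumption~\ref{asm:main}.
\end{thm}
\begin{proof}
(a) Take the chain~\eqref{eq:chainf}--\eqref{eq:chaing} with $n=T$ and $\rho=1$. If a query vanishes in all coordinates $\ge j$, the answer vanishes in all coordinates $\ge j+1$. Hence the output is supported on the $2T$ coordinates $0,\dots,2T-1$.

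If $x(0)=1$, then $\sum_i(-1)^i(x(i)-z(i))=1$, because $\x\in\cX$ and $\z\in\cZ$. If $x(0)<1$, then the entries of $f'$ sum to $-1$, while the entries of $g'$ sum to $g'(2T)=0$. In both cases the Cauchy--Schwarz inequality gives $\cR\ge1/(2T)$. Rescaling proves the claim.

(b) For a point $\w$, let $\z=\prox_{g/\rho}(\w)$, $\x=\prox_{f/\rho}(2\z-\w)$ and $\br=\x-\z$. The subgradients $g'=\rho(\w-\z)$ and $f'=\rho(2\z-\w-\x)$ sum to $-\rho\br$, so $\cR=2\|\br\|^2$. The map $\mathcal P(\w)=\w+2\br$ is nonexpansive, as it is a composition of two reflected proximal maps~\cite{lm}. By convexity,
\[
-F\le\ip{f'}{\x-\z^*}+\ip{g'}{\z-\z^*}=-\rho\ip{\br}{\w+\br-\z^*}~,
\]
which means that $\|\mathcal P(\w)-\z^*\|^2\le\|\w-\z^*\|^2+4F/\rho$.

In this proof, let $\w_0=\zero$ and $\w_{t+1}=\frac{t+1}{t+2}\mathcal P(\w_t)$, and let $\br_t$ be the vector $\br$ at $\w_t$. The convexity of the squared norm gives
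\[
(t+2)\|\w_{t+1}-\z^*\|^2\le D^2+(t+1)\big(\|\w_t-\z^*\|^2+4F/\rho\big)~.
\]
By induction, $\|\w_t-\z^*\|^2\le D^2+2Ft/\rho$, and so $\|\w_t\|^2\le4D^2+4Ft/\rho$.

Let $V_t=t(t+1)\|\br_t\|^2-(t+1)\ip{\br_t}{\w_t}$. Substituting the recursion shows that
\[
V_{t+1}-V_t=(t+1)(t+2)\big(\ip{\br_{t+1}-\br_t}{\w_{t+1}-\w_t}+\|\br_{t+1}-\br_t\|^2\big)~,
\]
which is nonpositive because $\mathcal P$ is nonexpansive. Thus $V_T\le V_0=0$, so $\|\br_T\|\le\|\w_T\|/T$. The claim follows.
\end{proof}

Suppose that $D=0$ and that $F/\rho$ is fixed. To reach $\cR\le\epsilon^2$, ADM needs $\Theta(\epsilon^{-4})$ iterations in the worst case, whereas the optimal number is $\Theta(\epsilon^{-2})$.

\subsection{Connections to Online ADM}

For online ADM without the Bregman term, the proof of~\cite[Theorem~8]{wb} bounds the cumulative residual by $D^2+2FT/\rho$. When the loss does not change, Theorem~\ref{thm:res} gives
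\[
\sum_{t=2}^{T}R(t,t)=O\big(D^2\log T+F\sqrt T/\rho\big)~,
\]
and Theorem~\ref{thm:lpres} shows that the second term cannot be reduced for any penalty.

Our lower bounds for ADM concern the iterates themselves, which are the points that a stopping rule tests. The averages $(\bar\x_T,\bar\z_T)$ behave better. For $\y_0=\bar\y=\zero$, their objective error is at most $\rho D^2/(2T)$ by the proof of~\cite[Theorem~1]{wb}, and Lemma~\ref{lem:energy} gives
\[
\|\bA\bar\x_T+\bB\bar\z_T-\bc\|^2=\frac{\|\bu_T\|^2}{T^2}\le\frac{D^2}{T^2}+\frac{2F}{\rho T}~.
\]
On the problem of Theorem~\ref{thm:fixed}, the objective at the average therefore never exceeds the optimal value, while the objective at the iterates is unbounded.

\section{Conclusions}\label{sec:concl}

We determined the worst-case rates of ADM when a bound on the objective gap replaces a bound on the multiplier. The squared residual decays as $T^{-1/2}$, and the objective error can grow as $T^{1/4}$. Linear programs attain both rates, and fixed finite-dimensional problems approach both exponents. Anchoring improves the residual to $1/T$, which is optimal among span methods.

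We did not optimize the absolute constants, and we did not study the sharpness of the mixed term $D\sqrt{\rho F}$ in Theorem~\ref{thm:obj}. The dimension in Theorem~\ref{thm:fixed} grows as $\epsilon\to0$, so the best growth exponent of the objective in a given dimension remains open.

\begin{thebibliography}{99}
\bibitem{act} R. Andrews, J. Carpentier, and A. Taylor. Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms. arXiv:2506.22428, 2025.
\bibitem{bbr} J.-B. Baillon, R. E. Bruck, and S. Reich. On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces. \emph{Houston J. Math.}, 4, 1978.
\bibitem{boyd} S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. \emph{Found. Trends Mach. Learn.}, 3, 2011.
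\bibitem{csyzz} K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao. ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610, 2026.
\bibitem{csv} R. Cominetti, J. A. Soto, and J. Vaisman. On the rate of convergence of Krasnosel'skii--Mann iterations and their connection with sums of Bernoullis. \emph{Israel J. Math.}, 199, 2014.
\bibitem{dy} D. Davis and W. Yin. Convergence rate analysis of several splitting schemes. In \emph{Splitting Methods in Communication, Imaging, Science, and Engineering}. Springer, 2016.
\bibitem{diak} J. Diakonikolas. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. In \emph{COLT}, 2020.
\bibitem{eb} J. Eckstein and D. P. Bertsekas. On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators. \emph{Math. Program.}, 55, 1992.
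\bibitem{gy} G. Gu and J. Yang. Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. \emph{SIAM J. Optim.}, 30, 2020.
\bibitem{halpern} B. Halpern. Fixed points of nonexpanding maps. \emph{Bull. Amer. Math. Soc.}, 73, 1967.
\bibitem{hy} B. He and X. Yuan. On non-ergodic convergence rate of Douglas--Rachford alternating direction method of multipliers. \emph{Numer. Math.}, 130, 2015.
\bibitem{jjlw} Y. Jiao, Q. Jin, X. Lu, and W. Wang. Alternating direction method of multipliers for linear inverse problems. \emph{SIAM J. Numer. Anal.}, 54, 2016.
\bibitem{kim} D. Kim. Accelerated proximal point method for maximally monotone operators. \emph{Math. Program.}, 190, 2021.
\bibitem{koh} U. Kohlenbach. A polynomial rate of asymptotic regularity for compositions of projections in Hilbert space. \emph{Found. Comput. Math.}, 19, 2019.
\bibitem{lieder} F. Lieder. On the convergence rate of the Halpern-iteration. \emph{Optim. Lett.}, 15, 2021.
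\bibitem{lm} P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.}, 16, 1979.
\bibitem{nest} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{rly} E. K. Ryu, Y. Liu, and W. Yin. Douglas--Rachford splitting and ADMM for pathological convex optimization. \emph{Comput. Optim. Appl.}, 74, 2019.
\bibitem{thg} A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.}, 161, 2017.
\bibitem{wb} H. Wang and A. Banerjee. Online alternating direction method (longer version). arXiv:1306.3721, 2013.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:exc}}\label{app:exc}

The function $\hat f$ has three parts. Coordinate $0$ of $\p$ and $\bv$ carries a slow drift. The coordinates $j=1,\dots,2k+1$ carry oscillators. The last coordinate of $\bv$, whose index $2k+2$ we denote by $\star$, carries a large dual variable. Set
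\[
a=N^{k+2}~,\quad L=N^{2k+4}~,\quad Q=N^{2k+6}~,\quad \tau=n-L~,\quad Y=\frac\tau L=N^{2k+2}-1~,\quad\kappa=\frac1{NL}~.
\]

\textbf{The drift.} Fix $\alpha$ with $\frac{k+1}{2k+3}<\alpha<\frac12$. Then $aQ^{-\alpha}\to0$ and $n^{1-\alpha}/L\to0$. Let $\phi_t=\epsilon_0t^\alpha$ and $\delta_t=\phi_t-\phi_{t-1}$. The numbers $\delta_t$ are positive, decreasing and square summable, and $\delta_t\le\phi_t/t$. Choose $\epsilon_0>0$, independently of $N$, so that $\delta_1\le\gamma/2$ and $\sum_{t\ge1}\delta_t^2\le\gamma/4$. Define
\[
h_1(\xi)=\max_{1\le t\le n}\Big\{-\delta_t(\xi-\phi_t)-\sum_{i=1}^{t}\delta_i^2\Big\}~,\qquad
h_2(\xi)=\max_{0\le t\le n}\Big\{-\phi_t\xi-\sum_{i=t+1}^{n}\delta_i^2\Big\}~.
\]
In $h_1$, piece $t+1$ minus piece $t$ is $(\delta_t-\delta_{t+1})(\xi-\phi_t)$. In $h_2$, piece $t$ minus piece $t-1$ is $\delta_t(\delta_t-\xi)$. Hence piece $t$ of $h_1$ is active at $\phi_t$, piece $t$ of $h_2$ is active at $\delta_t$, and
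\begin{equation}\label{eq:drift}
h_1(0)=h_2(0)=0~,\quad-\delta_t\in\partial h_1(\phi_t)~,\quad-\phi_t\in\partial h_2(\delta_t)~,\quad h_1(\phi_t)+h_2(\delta_t)\ge-\gamma/2~.
\end{equation}
For the last inequality, we bounded $h_2$ from below by its piece $0$.

\textbf{The oscillators.} Let $\omega_j=\pi N^{j-1}/(2n)$, so that $\omega_1=\pi/(2n)$ and $\omega_{2k+1}=\pi/(2Q)$. Since $N$ is odd, $s_j=\sin(\omega_jn)$ equals $\pm1$, and
\[
\psi(t):=a\sum_js_j\sin(\omega_jt)=a\sum_j\cos(\omega_j(n-t))~.
\]
On $[n-Q,n]$, all the angles $\omega_j(n-t)$ lie in $[0,\pi/2]$, so $\psi$ is increasing and concave there. Since $\omega_{2k+1}L=\pi/(2N^2)$, we have $\psi(\tau)>0$ and $\psi(n)-\psi(\tau)=\Theta(aN^{-4})=\Theta(N^{k-2})$.

For $0\le t\le n-Q$, the angles form a geometric progression with ratio $N$. Its first term is at most $\pi/2$, and its last term is at least $\pi/2$. One of them therefore lies in $[\pi/(2N),\pi/2]$, and so $\psi(n)-\psi(t)=\Omega(aN^{-2})$. For large $N$, we conclude that
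\begin{equation}\label{eq:record}
\psi(t)\le\psi(\tau)\ \text{ for }0\le t\le\tau~,\qquad\psi(t)\ge\psi(\tau)\ \text{ for }\tau\le t\le n~.
\end{equation}
Let $e_t=\max\{\psi(t)-\psi(\tau),0\}$ and $\mu_t=\kappa\sum_{i=1}^te_i$. Both vanish for $t\le\tau$. By monotonicity and concavity, $Le_n/2\le\sum_{i=1}^ne_i\le Le_n$. Hence
\[
e_n=\Theta(N^{k-2})~,\qquad\mu_n=\Theta(N^{k-3})~.
\]

\textbf{The function and the path.} Let
\[
\hat f(\p,\bv)=h_1(p(0))+h_2(v(0))-a\sum_j\omega_jp(j)+\max\{-Y/L,\,-Yv(\star)\}
\]
on the polyhedron defined by
\begin{equation}\label{eq:poly}
v(j)=\omega_jp(j)\quad(1\le j\le2k+1)~,\qquad v(\star)+\kappa\Big(\sum_js_jp(j)-\psi(\tau)\Big)\le\frac1L~,
\end{equation}
and let $\hat f=+\infty$ elsewhere. Then $\hat f(\zero)=0$. The path is given by
\[
\begin{array}{c|cccc}
\text{coordinate}&\hat p_t&\hat\sigma_t&\hat q_t&\hat v_t\\ \hline
0&\phi_t&\delta_t&\phi_t&\delta_t\\
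j&a\sin(\omega_jt)&a\omega_j\cos(\omega_jt)-\kappa\mu_ts_j&a(1-\cos(\omega_jt))&a\omega_j\sin(\omega_jt)\\
\star&&&\min\{t,\tau\}/L-\mu_t&1/L-\kappa e_t
\end{array}
\]
By~\eqref{eq:record}, the point $(\hat\p_t,\hat\bv_t)$ satisfies~\eqref{eq:poly}, and the inequality is tight for $t>\tau$. To see that $-(\hat\bs_t,\hat\q_t)\in\partial\hat f(\hat\p_t,\hat\bv_t)$, add the following vectors:
\begin{itemize}
\item the subgradients in~\eqref{eq:drift} and the gradient of the linear term;
\item the subgradient $-\min\{t,\tau\}/L$ of the last term of $\hat f$, which is valid because $\hat v_t(\star)$ is at the kink for $t\le\tau$ and is not to its right for $t>\tau$;
\item $-\hat q_t(j)$ times the gradient of $v(j)-\omega_jp(j)$, for each $j$;
\item $\mu_t\ge0$ times the outer normal of the inequality in~\eqref{eq:poly}, that is, the gradient of its left side.
\end{itemize}

\textbf{Proof of (a).} By~\eqref{eq:drift},
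\[
\hat f(\hat\p_t,\hat\bv_t)\ge-\frac\gamma2-a^2\sum_j\omega_j-\frac YL=-\frac\gamma2-O(N^{-2})~.
\]
The quantities $a\omega_j$, $\kappa\mu_t$, $\kappa e_t$ and $1/L$ are all $O(N^{-k-4})$. Hence $\|\hat\bs_t'\|$ and $\|\hat\bv_t'\|$ are $O(N^{-k-4})$. Finally, $0<\delta_t\le\gamma/2$.

\textbf{Proof of (b).} Both $|\hat p_t(j)|$ and $|\hat q_t(j)|$ are at most $2a\min\{1,\omega_jt\}\le2a(\omega_jt)^\alpha=O(aQ^{-\alpha})\,t^\alpha$. Since $\mu_n\le Y$ for large $N$, we also have $0\le\hat q_t(\star)\le t/L\le(n^{1-\alpha}/L)\,t^\alpha$. By the choice of $\alpha$, all these bounds are $o(1)\,\phi_t$, uniformly in $t$.

\textbf{Proof of (c).} Coordinate $0$ contributes nothing to the defect. By Taylor's theorem, the trigonometric terms contribute $O(a/Q^2)$ per step, hence $O(an/Q^2)=O(N^{k-4})$ in total. The terms $\kappa\mu_ts_j$ contribute $O(L\kappa\mu_n)=O(N^{k-4})$. Coordinate $\star$ contributes $1/L$ in each of the last $L$ steps and nothing before.

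\textbf{Proof of (d).} We average
\begin{equation}\label{eq:plane}
\ell_\tau(\p_t,\bv_t)=\hat f(\hat\p_\tau,\hat\bv_\tau)-\ip{\hat\bs_\tau}{\p_t-\hat\p_\tau}-\ip{\hat\q_\tau}{\bv_t-\hat\bv_\tau}
\end{equation}
over $\tau<t\le n$. The first term is at least $-1$. Since $\delta_\tau=O(n^{-1/2})=O(N^{-2k-3})$, we have $\|\hat\bs_\tau\|=O(N^{-k-4})$ and $\|\p_t-\hat\p_\tau\|=O(N^{k-4}+a+L\delta_\tau)=O(N^{k+2})$. The second term is thus $o(1)$.

The average of the third term is $-\ip{\hat\q_\tau}{(\q_n-\q_\tau)/L-\hat\bv_\tau}$. By (b), $\|\hat\q_\tau\|=O(n^\alpha)=o(N^{2k+3})$. Replacing $\q_n-\q_\tau$ by $\hat\q_n-\hat\q_\tau$ therefore changes this average by
\[
o(N^{2k+3})\cdot O(N^{k-4})/L=o(N^{k-5})~.
\]
After the replacement, coordinate $0$ contributes $O(\phi_\tau\delta_\tau)=O(n^{2\alpha-1})=o(1)$, and each oscillator contributes $O(a^2\omega_j)=o(1)$. Coordinate $\star$ contributes
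\[
Y(\mu_n+1)/L=\Theta(N^{k-5})~.
\]
Since $k\ge6$, the average of~\eqref{eq:plane} is $\Omega(N^{k-5})$, which gives $t_1$.

For the fastest oscillator $j=2k+1$, we have $|\hat q_n(j)-\hat q_{n-Q}(j)|=a$. Hence $\|\q_n-\q_{n-Q}\|\ge a/2$ for large $N$, and some $t_2\in(n-Q,n]$ has $\|\bv_{t_2}\|\ge a/(2Q)=N^{-k-4}/2$. \qed

\end{document}
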